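# Global Formal Explanations under Strong Dependence: A Log-Supermodular Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Global *sufficient* and *contrastive* reasons are subsets of features that, on average over the data, determine or alter a model's prediction. Existing guarantees on their size assume independent features, and the super- and submodularity behind these guarantees can fail once two features are correlated. We prove that small global explanations can nevertheless be computed under *arbitrarily strong* dependence, provided that its sign is consistent. Our results cover every classifier and every *log-supermodular* (MTP₂) distribution on binary features, given black-box access to the classifier and a conditional sampler. If a global $\delta$-sufficient reason of size $k$ exists, we find a $(\delta-\gamma)$-sufficient reason of size $O(k^2/\gamma^2)$ in polynomial time. The hidden constant is absolute: the bound involves no dimension, support size, interaction strength or mixing time. The same algorithm handles negatively dependent features, and a second algorithm finds contrastive reasons of size $\mathrm{poly}(k/\gamma)$ under log-supermodularity. Two lower bounds complement these results. Under a complexity assumption, size $k\cdot\mathrm{polylog}(k)$ is unattainable for sufficient reasons in our setting. Unconditionally, no $\mathrm{poly}(k)$ guarantee survives if log-supermodularity is weakened to positive association.

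## 1 Introduction

Explanations with provable guarantees tend to be hard to compute (Barceló et al., 2020). For probabilistic sufficient reasons of a single prediction, hardness holds even for decision trees under the uniform distribution (Arenas et al., 2022). A main goal of formal explainable AI is therefore to identify settings in which concise explanations of arbitrary models can be found efficiently.

**From local to global explanations.** Bassan, Huang and Katz (2026) showed that averaging over inputs creates useful structure. The global value functions are monotone under every distribution. With independent features, the sufficient one is also supermodular and the contrastive one submodular. Their approximation bounds concern empirical distributions with independent features and grow with the dataset. Koriche and Bounia (2026) treated all full-support product distributions, finding a nearly optimal set of size $k$ in time polynomial in the dimension and exponential in $k\log(k/\gamma)$.

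**From independent to dependent features.** Real features are redundant: they duplicate one another, imply one another, and measure common hidden causes. A good explanation may then use a feature that the model never reads, because it summarizes many features that the model does read. Bassan et al. (2026) gave a two-feature example in which dependence destroys supermodularity. Monotonicity still yields subset-minimal explanations, but says nothing about their size.

**From the strength of dependence to its sign.** One could assume that dependence is weak, but this excludes the redundant data just described. We instead restrict its direction. Log-supermodularity is the standard notion of positive dependence in statistics and statistical physics (Fortuin et al., 1971; Karlin and Rinott, 1980). It allows exact copies, hard implications, hidden variables and exponentially many modes, on any dependency graph. The two-feature counterexample above is itself log-supermodular. To our knowledge, no polynomial-time, dimension-free size guarantee was known for this class.

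### Our Contributions

1. We find a replacement for supermodularity. The value that *any* set can add to a candidate explanation is bounded by a sum of computable single-feature scores. After a small weighted sample of features is fixed, these scores are small on average (Propositions 1 and 2).
2. We use these properties to compute global sufficient reasons of size $O(k^2/\gamma^2)$ for any model, under positive or negative dependence (Theorem 1). The candidates from a single run also serve every bounded loss (Corollary 1).
3. We find a replacement for submodularity (Proposition 3), which yields global contrastive reasons of size $\mathrm{poly}(k/\gamma)$ under every log-supermodular distribution (Theorem 2).
4. We prove that near-linear size is unattainable under log-supermodularity, by a reduction from Densest $k$-Subgraph (Theorem 3). Under mere positive association, exponentially many model queries are needed (Theorem 4).

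The main text states the results and explains the ideas. All proofs are in the appendix.

## 2 Preliminaries

**Setting.** Inputs $x\in\{0,1\}^n$ are drawn from a distribution $\mathcal D$. For $S\subseteq[n]$, we write $x_S$ for the restriction of $x$ and $\bar S$ for the complement of $S$. The Euclidean norm is $|\cdot|$. For vector-valued functions of $x$, set $\langle G,H\rangle:=\mathbb E[G\cdot H]$ and $\|G\|^2:=\langle G,G\rangle$.

**Models.** The classifier $f:\{0,1\}^n\to[c]$ is arbitrary and is accessed only by evaluation. Let $F(x)\in\mathbb R^c$ be the indicator vector of the class $f(x)$, and let $F_S:=\mathbb E[F\mid x_S]$.

**Distributions.** We access $\mathcal D$ through a *conditional sampler*: given a partial assignment $x_A$ of positive probability, it returns a draw from $\mathcal D(\cdot\mid x_A)$. This is the operation in terms of which probabilistic explanations are defined. Calls to the model and the sampler have unit cost. Since we make polynomially many calls, a sufficiently small inverse-polynomial sampling error is harmless.

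## 3 Forms of Reasons

We use the global value functions of Bassan et al. (2026):

$$v_{\rm suff}(S):=\mathbb E_{x\sim\mathcal D}\Big[\Pr_{z\sim\mathcal D}\big(f(z)=f(x)\mid z_S=x_S\big)\Big],\qquad v_{\rm con}(S):=1-v_{\rm suff}(\bar S).$$

A set is a *global $\delta$-sufficient* (respectively, *$\delta$-contrastive*) *reason* if its value is at least $\delta$. Since $v_{\rm suff}(S)=\|F_S\|^2$ and conditional expectation is an orthogonal projection,

$$v_{\rm suff}(S')-v_{\rm suff}(S)=\|F_{S'}-F_S\|^2\qquad\text{for }S\subseteq S'.\tag{1}$$

Both functions are therefore monotone. Both can be estimated to any inverse-polynomial accuracy by sampling. We study the following task.

> **Approximate Cardinally Minimal Explanation**
>
> **Input:** A model $f$, a distribution $\mathcal D$, a function $v\in\{v_{\rm suff},v_{\rm con}\}$, a size $k\in[n]$, and a tolerance $\gamma\in(0,\frac12]$.
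>
> **Output:** A small set $S$ with $v(S)\ge\max_{|T|\le k}v(T)-\gamma$.

If a threshold $\delta$ is given instead of $k$, we try $k=1,2,\ldots$ with tolerance $\gamma/2$ and test each output by sampling. This gives a $(\delta-\gamma)$-reason by the time $k$ reaches the size of a smallest $\delta$-reason.

## 4 Forms of Dependence

Throughout, "increasing" means coordinatewise non-decreasing.

**Definition 1.** $\mathcal D$ is *log-supermodular* if $\mathcal D(x\vee y)\,\mathcal D(x\wedge y)\ge\mathcal D(x)\,\mathcal D(y)$ for all $x,y$. It is *associated* if $\mathrm{Cov}(g,h)\ge0$ for all increasing $g,h$.

Zero probabilities are allowed. We use two classical facts. Log-supermodularity is preserved by fixing coordinates and by marginalization (Karlin and Rinott, 1980). It also implies association, by the FKG inequality (Fortuin et al., 1971).

Our result for sufficient reasons needs only a weaker property.

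**Definition 2.** $\mathcal D$ is *coherent* if the following holds after complementing some fixed set of features. For every assignment $x_A$ of positive probability and every $t\notin A$, there is a sign $\sigma\in\{\pm1\}$ such that
$$\sigma\,\mathrm{Cov}(x_t,h\mid x_A)\ge0$$
for all increasing functions $h$ of the features other than $t$.

The algorithms need not know which features are complemented. Coherent distributions include the following.

- **All log-supermodular distributions**, with $\sigma=+1$. Examples are ferromagnetic Ising models with arbitrary fields, temperatures and hidden units, and monotone one-dimensional latent-trait models. After complementing features, every tree-structured model on observed and hidden binary variables is also an example.
- **All strongly Rayleigh distributions**, with $\sigma=-1$, since they remain negatively associated under conditioning (Borcea et al., 2009). Examples are determinantal point processes, random spanning trees and one-hot encodings.
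- **Independent products of coherent distributions**, since averaging an increasing function over one block leaves it increasing in the other.

## 5 New Properties of the Global Value Functions

Take $k\ge2$ independent fair bits, copy each many times, and let $f$ be their parity. The distribution is log-supermodular, but $v_{\rm suff}$ is not supermodular and $v_{\rm con}$ is not submodular. Fixing a single feature reveals nothing about the prediction, and resampling a single feature never changes it. We need a different measure of a feature's usefulness.

Given a candidate $S$, reveal the remaining features in index order. For a function $G$ of $x$ and $t\notin S$, let
$$\Delta_tG:=\mathbb E[G\mid x_{S\cup[t]}]-\mathbb E[G\mid x_{S\cup[t-1]}].$$

**Definition 3.** The *score* of feature $i$ relative to $S$ is
$$s_i(S):=\sum_{t\notin S}\mathbb E\big[\,|\Delta_tF|\cdot|\Delta_tx_i|\,\big].$$

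The score measures how much our beliefs about the prediction and about $x_i$ move *at the same step*. In the parity example, every copy of the last bit to be discovered has a large score. By Cauchy–Schwarz and the orthogonality of martingale increments, $0\le s_i(S)\le\frac12$.

The scores control all interactions among features, of any order.

**Proposition 1.** *If $\mathcal D$ is coherent, then for every classifier and all $S,T\subseteq[n]$,*
$$v_{\rm suff}(S\cup T)-v_{\rm suff}(S)\le\sqrt2\sum_{i\in T}s_i(S).$$

It thus suffices to make the scores small. We can do so on average with respect to any weights, without consulting the model.

**Proposition 2.** *Let $\mathcal D$ be coherent, let $p$ be a probability vector on $[n]$ with positive entries, and let $K>0$. Include each $i$ in $S$ independently with probability $Kp_i/(1+Kp_i)$. Then $\mathbb E|S|\le K$, and for every classifier,*
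$$\mathbb E_S\sum_ip_i\,s_i(S)\le\frac{3}{2\sqrt K}.$$

For contrastive reasons, the obstacle is that correlated features hold one another in place. We show that each feature has a small neighborhood that can be released along with it. Given a current set $B$, let $R$ contain each element of $\bar B$ independently with probability $1/(k+1)$, and define
$$C_{ij}:=\mathbb E_R\,\mathbb E_x\big[\mathrm{Cov}(x_i,x_j\mid x_R)\big]\qquad(i,j\in\bar B).\tag{2}$$

**Proposition 3.** *Let $\mathcal D$ be log-supermodular and let $\tau>0$.*

1. *For every $i\in\bar B$, we have $\sum_jC_{ij}^2\le k/16$.*
2. *For each $i\in\bar B$, let $N_i\subseteq\bar B$ contain $i$ and every $j$ with $C_{ij}\ge\tau$. Suppose that $|T|\le k$ and $\Gamma:=v_{\rm con}(B\cup T)-v_{\rm con}(B)\ge12k^2\tau$. Then some $i\in\bar B$ satisfies*
$$v_{\rm con}(B\cup N_i)-v_{\rm con}(B)\ge\frac{\Gamma}{4k}.$$

## 6 Computational Complexity Results

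### 6.1 Global Sufficient Reasons

Algorithm 1 samples a candidate and raises the weights of the features that still have high scores. Each candidate is drawn afresh, so the number of rounds does not affect the size of the output.

> **Algorithm 1: Sufficient Reason Search by Reweighting**
>
> 1. Set $\eta\gets\gamma/(16k)$, $K\gets\eta^{-2}$, $m\gets\lceil\eta^{-1}\log_2(2n)\rceil$, and $w_i\gets1$ for all $i$.
> 2. For $r=1,\ldots,m$:
>    - Set $p_i\gets w_i/\sum_jw_j$.
>    - Draw $S$ as in Proposition 2, and compute estimates $\hat s_i\in[0,1]$ within $\eta$ of $s_i(S)$. Repeat until $|S|\le4K$ and $\sum_ip_i\hat s_i\le4\eta$.
>    - Set $S_r\gets S$ and $w_i\gets w_i(1+\hat s_i)$ for all $i$.
> 3. Estimate each $v_{\rm suff}(S_r)$ within $\gamma/8$, and return the candidate with the largest estimate.

**Theorem 1.** *Let $\mathcal D$ be any coherent distribution, in particular any log-supermodular one, and let $f$ be any classifier. With probability at least $0.99$, Algorithm 1 runs in time $\mathrm{poly}(n,c,1/\gamma)$ and returns a set $S$ with*
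$$|S|\le\frac{1024\,k^2}{\gamma^2}\qquad\text{and}\qquad v_{\rm suff}(S)\ge\max_{|T|\le k}v_{\rm suff}(T)-\gamma.$$

Latent trees and determinantal point processes have efficient conditional samplers. For these distributions, Theorem 1 gives an ordinary randomized polynomial-time algorithm for neural networks, decision trees and tree ensembles.

**Extension to other losses.** Bassan et al. (2026) ask whether efficient global feature selection is possible for other measures of importance. For a loss $L(y,a)\in[0,1]$ on classes $y$ and actions $a$, define $\mathrm{risk}_L(S):=\inf_h\mathbb E[L(f(x),h(x_S))]$.

**Corollary 1.** *In the setting of Theorem 1, with probability at least $0.99$, simultaneously for all such losses,*
$$\min_{r\le m}\mathrm{risk}_L(S_r)\le\min_{|T|\le k}\mathrm{risk}_L(T)+\sqrt c\,\gamma/2.$$

This includes the clipped and rescaled log-loss. It also includes the 0–1 loss, for which the benchmark is the distance from $f$ to the nearest $k$-junta.

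### 6.2 Global Contrastive Reasons

Proposition 3 allows a greedy algorithm that adds one neighborhood at a time.

> **Algorithm 2: Contrastive Reason Search by Neighborhoods**
>
> 1. Set $B\gets\emptyset$ and $\tau\gets\gamma/(12k^2)$.
> 2. Repeat $\lceil8k\ln(1/\gamma)\rceil$ times, stopping early if $B=[n]$:
>    - Compute estimates $\hat C_{ij}$ within $\tau/4$ of the entries in (2).
>    - For each $i\in\bar B$, set $N_i\gets\{i\}\cup\{j\in\bar B:|\hat C_{ij}|\ge3\tau/4\}$.
>    - Estimate each $v_{\rm con}(B\cup N_i)$ within $\gamma/(16k)$, and add the best $N_i$ to $B$.
> 3. Return $B$.

**Theorem 2.** *Let $\mathcal D$ be log-supermodular, possibly after complementing some features, and let $f$ be any classifier. Algorithm 2 runs in time $\mathrm{poly}(n,c,1/\gamma)$. With probability at least $0.99$, it returns a set $B$ with*
$$|B|=O\big(k^6\gamma^{-2}\log(1/\gamma)\big)\qquad\text{and}\qquad v_{\rm con}(B)\ge\max_{|T|\le k}v_{\rm con}(T)-\gamma.$$

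**Extension to ordinal features.** Both theorems hold for log-supermodular distributions on $\{0,\ldots,q-1\}^n$, with $k$ and $n$ multiplied by $q-1$, if the sampler accepts interval constraints. Encode each feature by its $q-1$ threshold bits. This encoding preserves $\vee$ and $\wedge$, and hence log-supermodularity. Replacing each returned bit by its whole feature cannot decrease either value function.

### 6.3 Lower Bounds

Under independence, submodular minimization turns a promised $0.99$-sufficient reason of size $k$ into a $0.97$-sufficient reason of size $O(k)$ (Blais et al., 2018, Theorem 4.1, applied to $v_{\rm con}$). We show that nothing comparable is possible under log-supermodularity.

We assume the randomized form of Manurangsi's (2026) *Almost-ETH*: for every $\zeta>0$, 3SAT on $N$ variables has no bounded-error algorithm with running time $O(2^{N^{1-\zeta}})$.

**Theorem 3.** *Assume randomized Almost-ETH, and fix $\epsilon\in(0,1)$. Suppose that $\mathcal D$ is promised to be log-supermodular and that $f$ is promised to have a global $0.99$-sufficient reason of size $k$. No randomized polynomial-time algorithm with a conditional sampler finds a global $0.6$-sufficient reason of size at most $k\cdot2^{(\log k)^{1-\epsilon}}$. This holds even for ReLU networks with one hidden layer.*

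It is also essential that the dependence keeps its sign *after conditioning*.

**Theorem 4.** *For infinitely many $n$, there is an associated distribution $\mathcal D$ on $\{0,1\}^n$ with the following property. Let $k\le n/20$ exceed an absolute constant, and consider any randomized algorithm that knows $\mathcal D$ and makes at most $1.05^k$ model queries. There is a binary classifier with a global $1$-sufficient reason of size $k$ for which the algorithm finds a global $0.85$-sufficient reason of size at most $n/20$ with probability less than $0.1$.*

Taking $k=\lceil\log^2n\rceil$ rules out every $\mathrm{poly}(k)$ size guarantee in polynomial time for associated distributions.

## 7 Limitations and Future Work

Our algorithms require a conditional sampler. No polynomial-time sampler is known for general ferromagnets with arbitrary fixed values. For these models, our theorems reduce explanation to conditional sampling. Three further questions remain.

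1. What is the optimal exponent of $k$? Theorem 3 excludes $k\cdot\mathrm{polylog}(k)$, but not $k^{1.01}$. We have not optimized the exponent in Theorem 2.
2. Can the dependence on the number of ordinal levels be removed? This would give a guarantee for continuous features.
3. Does Theorem 2 extend to negative dependence? Its proof uses the fact that conditioning reduces the expected magnitude of covariances, which can fail there.

## 8 Conclusion

Efficient global explanation does not require independent or weakly dependent features. Under every log-supermodular distribution with a conditional sampler, we can compute nearly optimal sufficient and contrastive reasons for any classifier, with size polynomial in the optimum and independent of the dimension. For sufficient reasons, a superlinear size is unavoidable under a complexity assumption, and log-supermodularity cannot be relaxed to association.

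# Appendix

**Appendix A** discusses related work. **Appendix B** proves three auxiliary lemmas. **Appendices C–E** prove Propositions 1–3. **Appendices F–I** prove Theorems 1–4 and Corollary 1.

## A Extended Related Work

Under the uniform distribution, our task is close to relaxed tolerant junta testing. Blais et al. (2018) approach it through submodular minimization. With additive error $\gamma$, De et al. (2019) relax the size $k$ to $O(k^2/\gamma^2)$, and Iyer et al. (2021) to $O(k/\gamma^2)$. Theorem 1 attains the first of these size bounds under every coherent distribution. Theorem 3 shows that the second does not extend in polynomial time.

Under dependence, Chandrasekaran and Klivans (2025) learn exact juntas under smoothed Markov random fields. Bresler et al. (2019) and Goel (2020) use ferromagnetic correlation inequalities to find the Markov blanket of a variable, under bounds on degrees and interaction strengths. Our target is an arbitrary function, and we need no such bounds.

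Our proofs borrow several ideas.

- Lemma 1 is Newman's (1980) covariance comparison argument.
- Lemma 2 is a form of the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012), proved by comparison with an explicit estimator as in El Alaoui and Montanari (2022).
- Revealing variables sequentially and bounding their effect by covariances is central to Duminil-Copin et al. (2019), who treat increasing functions.
- Alternating sampling with reweighting follows Clarkson (1995) and Brönnimann and Goodrich (1995).

What is new is the use of these tools to control arbitrary, non-monotone classifiers, through Propositions 1–3.

## B Auxiliary Lemmas

Fix an assignment $x_A$ and a feature $t\notin A$, and put $\xi:=x_t-\mathbb E[x_t\mid x_A]$. Since $x_t$ is binary, every function $G$ satisfies

$$\mathbb E[G\mid x_A,x_t]-\mathbb E[G\mid x_A]=\beta_G\,\xi,\qquad\beta_G:=\frac{\mathrm{Cov}(x_t,G\mid x_A)}{\mathrm{Var}(x_t\mid x_A)}.\tag{3}$$

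Equivalently, $\beta_G$ is the difference between the conditional means of $G$ at $x_t=1$ and at $x_t=0$. If the variance vanishes, then $\xi=0$ and we set $\beta_G=0$.

Complementing features does not change the value functions, the scores or $|C_{ij}|$. We therefore assume that any required complementation has been performed.

**Lemma 1.** *Let $\mathcal D$ be coherent, let $t\notin A$, and let $g:\{0,1\}^T\to\mathbb R$ take values in an interval of length $\ell$. Then*
$$|\mathrm{Cov}(x_t,g(x_T)\mid x_A)|\le\ell\sum_{i\in T}|\mathrm{Cov}(x_t,x_i\mid x_A)|.$$

*Proof.* If $t\in T$, the left side equals $|\beta_g|\,\mathrm{Var}(x_t\mid x_A)\le\ell\,\mathrm{Var}(x_t\mid x_A)$, which is the term $i=t$ on the right.

Otherwise, the two functions $\ell\sum_{i\in T}x_i\pm g$ are increasing and do not involve $x_t$. With $\sigma$ as in Definition 2,
$$\ell\sum_{i\in T}\sigma\,\mathrm{Cov}(x_t,x_i\mid x_A)\ \pm\ \sigma\,\mathrm{Cov}(x_t,g\mid x_A)\ge0.$$
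The claim follows. ∎

**Lemma 2.** *Let $\mathcal D$ be arbitrary, and let $R$ contain each $i$ independently with probability $\theta_i>0$. For every $u\in\mathbb R^n$,*
$$\mathbb E_R\,\mathbb E_x\big[\mathrm{Var}(u\cdot x\mid x_R)\big]\le\frac14\sum_iu_i^2\,\frac{1-\theta_i}{\theta_i}.$$

*Proof.* Estimate $u\cdot x$ by
$$\tfrac12\sum_iu_i+\sum_{i\in R}u_i\big(x_i-\tfrac12\big)/\theta_i.$$
For each fixed $x$, this estimator is unbiased over $R$, and its variance equals the right side of the claim. For each fixed $R$, it is a function of $x_R$, so its mean squared error is at least $\mathbb E[\mathrm{Var}(u\cdot x\mid x_R)]$. Averaging over $R$ finishes the proof. ∎

**Lemma 3.** *If $\mathcal D$ is log-supermodular and $A\subseteq A'$, then*
$$0\le\mathbb E[\mathrm{Cov}(x_i,x_j\mid x_{A'})]\le\mathbb E[\mathrm{Cov}(x_i,x_j\mid x_A)].$$

*Proof.* Non-negativity is the FKG inequality. For the second inequality, it suffices to take $A'=A\cup\{t\}$. By the law of total covariance and (3), the difference between the two expectations is $\mathbb E[\beta_{x_i}\beta_{x_j}\xi^2]$. Both coefficients are non-negative by FKG. ∎

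## C Proof of Proposition 1

We prove a more general inequality. Let $G:\{0,1\}^{S\cup T}\to\mathbb R^c$ take values in a set of Euclidean diameter at most $\ell$. We claim that

$$|\langle F-F_S,G\rangle|\le\ell\sum_{i\in T}s_i(S).\tag{4}$$

Fix $t\notin S$, put $A:=S\cup[t-1]$, and condition on $x_A$. By (3), $\Delta_tF=\beta_F\xi$ for a vector $\beta_F$ determined by $x_A$. Hence
$$\mathbb E[\Delta_tF\cdot G\mid x_A]=\mathrm{Cov}(x_t,\beta_F\cdot G\mid x_A).$$

Since $S\subseteq A$, the scalar $\beta_F\cdot G$ is now a function of $x_T$ alone. Its values lie in an interval of length $\ell|\beta_F|$. Lemma 1 gives
$$\big|\mathbb E[\Delta_tF\cdot G\mid x_A]\big|\le\ell\sum_{i\in T}|\beta_F|\,|\mathrm{Cov}(x_t,x_i\mid x_A)|.$$

By (3) again, each summand on the right equals
$$|\beta_F|\,|\beta_{x_i}|\,\mathbb E[\xi^2\mid x_A]=\mathbb E\big[\,|\Delta_tF|\,|\Delta_tx_i|\ \big|\ x_A\big].$$
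Take expectations and sum over $t\notin S$. Since $\sum_t\Delta_tF=F-F_S$, this proves (4).

Now take $G=F_{S\cup T}$, extended by arbitrary probability vectors on assignments of probability zero. The probability simplex has diameter at most $\sqrt2$, and
$$\langle F-F_S,F_{S\cup T}\rangle=\|F_{S\cup T}\|^2-\|F_S\|^2=v_{\rm suff}(S\cup T)-v_{\rm suff}(S).\qquad∎$$

## D Proof of Proposition 2

First fix $S$ and $t\notin S$, and condition on $x_{S\cup[t-1]}$. By (3), $\Delta_tx_i=\beta_{x_i}\Delta_tx_t$. By coherence, the coefficients $\beta_{x_i}$ with $i\ne t$ have a common sign. Therefore
$$\sum_ip_i|\Delta_tx_i|=\Big|\sum_{i\ne t}p_i\Delta_tx_i\Big|+p_t|\Delta_tx_t|\le|\Delta_t(p\cdot x)|+2p_t|\Delta_tx_t|.$$

Orthogonality of martingale increments gives
$$\sum_{t\notin S}\|\Delta_tF\|^2=\|F-F_S\|^2\le1,\qquad\sum_{t\notin S}\|\Delta_t(p\cdot x)\|^2=\mathbb E[\mathrm{Var}(p\cdot x\mid x_S)].$$
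Also, $\|\Delta_tx_t\|^2\le\frac14$. Multiply the first inequality by $|\Delta_tF|$, and apply Cauchy–Schwarz jointly over $t$ and $x$:
$$\sum_ip_is_i(S)\le\sqrt{\mathbb E[\mathrm{Var}(p\cdot x\mid x_S)]}+\sqrt{\sum_{t\notin S}p_t^2}.\tag{5}$$

Now draw $S$ with inclusion probabilities $\theta_i=Kp_i/(1+Kp_i)$. Then $\mathbb E|S|\le\sum_iKp_i=K$.

Since $(1-\theta_i)/\theta_i=1/(Kp_i)$, Lemma 2 bounds the mean of the first radicand in (5) by $1/(4K)$. The mean of the second is $\sum_tp_t^2/(1+Kp_t)\le1/K$. Jensen's inequality gives the bound $\frac1{2\sqrt K}+\frac1{\sqrt K}$. ∎

## E Proof of Proposition 3

Put $V:=\bar B$.

**Part 1.** The matrix $C$ is an average of covariance matrices, so it is positive semidefinite and $C_{ii}\le\frac14$. Lemma 2, applied to the marginal on $V$ with $\theta_i=1/(k+1)$, gives $C\preceq\frac k4I$. Hence $C^2\preceq\frac k4C$, and
$$\sum_jC_{ij}^2=(C^2)_{ii}\le k/16.$$

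**Part 2.** We may assume that $T\subseteq V$. Then $\Gamma=\|F_V\|^2-\|F_{V\setminus T}\|^2$. Add the elements of $T$ to $V\setminus T$ one at a time. By (1), there are $U\subseteq T$ and $i\in U$ such that, with $A:=V\setminus U$,
$$\phi:=F_{A\cup\{i\}}-F_A\quad\text{satisfies}\quad\|\phi\|^2\ge\Gamma/k.$$

Let $J:=U\setminus N_i$ and $W:=A\cup J$. Since $\phi$ is an orthogonal projection of $F_V$,
$$\|\phi\|^2=\langle F_V,\phi\rangle=\langle F_V-F_W,\phi\rangle+\langle F_W,\phi\rangle.\tag{6}$$

We show that the last term is small. Given $x_A$, equation (3) gives $\phi=\beta\,(x_i-\mathbb E[x_i\mid x_A])$, where $\beta$ is a difference of two probability vectors. Thus $\beta\cdot F_W$ is a function of $x_J$ with values in $[-1,1]$. By Lemma 1 and FKG,
$$\langle F_W,\phi\rangle\le2\sum_{j\in J}\mathbb E[\mathrm{Cov}(x_i,x_j\mid x_A)].$$

The random set $R$ in (2) avoids $U$ with probability at least $(1-\frac1{k+1})^k\ge1/e$. In that event $R\subseteq A$. Lemma 3 therefore gives
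$$C_{ij}\ge e^{-1}\,\mathbb E[\mathrm{Cov}(x_i,x_j\mid x_A)].$$
Every $j\in J$ has $C_{ij}<\tau$, so
$$\langle F_W,\phi\rangle\le2ek\tau\le\frac{\Gamma}{2k}\le\frac12\|\phi\|^2.$$

By (6) and Cauchy–Schwarz, $\|F_V-F_W\|\ge\frac12\|\phi\|$. Finally, $V\setminus N_i\subseteq W\subseteq V$, so (1) yields
$$v_{\rm con}(B\cup N_i)-v_{\rm con}(B)\ge\|F_V\|^2-\|F_W\|^2=\|F_V-F_W\|^2\ge\frac{\Gamma}{4k}.\qquad∎$$

## F Proof of Theorem 1 and Corollary 1

**Estimating the scores.** The score $s_i(S)$ is the mean over $x\sim\mathcal D$ of
$$Q_i(x):=\sum_{t\notin S}|\Delta_tF(x)|\,|\Delta_tx_i(x)|\in[0,2n].$$
For a sampled $x$, use the conditional sampler to estimate every conditional expectation in $Q_i(x)$ within Euclidean distance $\eta/(20n)$. This determines $Q_i(x)$ within $\eta/2$. Average over enough samples $x$ to incur a further error of at most $\eta/2$, and truncate to $[0,1]$.

By Hoeffding's inequality, failure probability $\zeta$ costs $\mathrm{poly}(n,c,1/\eta,\log(1/\zeta))$ calls. We can therefore ensure that all of the polynomially many estimates used below are accurate with probability at least $0.995$.

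**Running time.** By Proposition 2 and Markov's inequality, a draw has $|S|>4K$ with probability at most $\frac14$, and has $\sum_ip_is_i(S)>3\eta$ with probability at most $\frac12$. If neither event occurs and the estimates are accurate, the draw is accepted. Thus, outside a further event of probability $0.005$, every round ends within $O(\log m)$ draws.

**Every feature has a small average score.** Let $\hat s_i^{\,r}$ be the accepted estimates in round $r$. That round multiplies the total weight by $1+\sum_ip_i\hat s_i^{\,r}\le e^{4\eta}$. Since $1+s\ge2^s$ on $[0,1]$, the final weight of every feature satisfies
$$2^{\sum_r\hat s_i^{\,r}}\le w_i\le ne^{4\eta m}.$$
Taking logarithms and adding the estimation error gives
$$\frac1m\sum_{r=1}^ms_i(S_r)\le\frac{\log_2n}{m}+4\eta\log_2e+\eta\le8\eta\qquad\text{for all }i.\tag{7}$$

**Quality of the output.** Let $|T|\le k$. Monotonicity, Proposition 1 and (7) give
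$$v_{\rm suff}(T)-\frac1m\sum_rv_{\rm suff}(S_r)\le\frac1m\sum_r\big(v_{\rm suff}(S_r\cup T)-v_{\rm suff}(S_r)\big)\le8\sqrt2\,k\eta\le\frac{3\gamma}4.$$
Some candidate therefore has value at least $v_{\rm suff}(T)-3\gamma/4$. The final selection loses at most another $\gamma/4$. Every candidate has size at most $4K=1024k^2/\gamma^2$. This proves Theorem 1.

**Other losses.** Given $L$ and a predictor $h$ on $T$, put $G:=(L(y,h(x_T)))_{y\in[c]}$. Then $\langle F,G\rangle$ is the risk of $h$, while
$$\langle F_S,G\rangle\ge\mathbb E\Big[\inf_a\sum_y(F_S)_y\,L(y,a)\Big]=\mathrm{risk}_L(S).$$
The values of $G$ lie in $[0,1]^c$, which has diameter $\sqrt c$. By (4),
$$\mathrm{risk}_L(S)\le\mathrm{risk}_L(T)+\sqrt c\sum_{i\in T}s_i(S).$$
Average over the candidates and apply (7), which does not involve $L$. Since $8k\eta=\gamma/2$, Corollary 1 follows. ∎

## G Proof of Theorem 2

We have $C_{ij}=\frac12\mathbb E[(x_i-z_i)(x_j-z_j)]$, where $x\sim\mathcal D$ and $z\sim\mathcal D(\cdot\mid x_R)$. Every quantity that Algorithm 2 estimates is thus the mean of a bounded variable that we can sample. Polynomially many samples make all estimates accurate with probability at least $0.99$. Assume that they are.

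**Size.** Each $N_i$ contains all $j$ with $C_{ij}\ge\tau$. Apart from $i$, it contains only indices with $C_{ij}\ge\tau/2$. By Proposition 3(1),
$$|N_i|\le1+\frac{k}{4\tau^2}=1+\frac{36k^5}{\gamma^2}.$$
Multiplying by the number of rounds gives the size bound.

**Value.** Let $T$ be an optimal set of size at most $k$, and let $g:=v_{\rm con}(T)-v_{\rm con}(B)$ be the current gap. By monotonicity, the gap never increases.

Whenever $g\ge\gamma$, we have
$$v_{\rm con}(B\cup T)-v_{\rm con}(B)\ge g\ge12k^2\tau.$$
By Proposition 3(2), some neighborhood gains at least $g/(4k)$. The selected neighborhood gains at least $g/(4k)-\gamma/(8k)\ge g/(8k)$.

The gap starts at no more than $1$ and shrinks by a factor of $1-\frac1{8k}$ or better in each round, until it falls below $\gamma$. Hence $\lceil8k\ln(1/\gamma)\rceil$ rounds suffice. ∎

## H Proof of Theorem 3

We use Theorem 1 of Manurangsi (2026). Under Almost-ETH, for every $\epsilon'\in(0,1)$, no polynomial-time algorithm that is given an $N$-vertex graph and an integer $\kappa\le N$ distinguishes the following cases.

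- **Yes:** the graph has a $\kappa$-clique.
- **No:** every $\kappa$ vertices span at most $\alpha\binom\kappa2$ edges, where $\alpha=2^{-(\log N)^{1-\epsilon'}}$.

The underlying reduction is deterministic, so the randomized hypothesis rules out randomized algorithms. Take $\epsilon'=\epsilon/2$, and assume that $\kappa\ge2$ and that $N$ is large.

We construct a hidden bit that a set of features reveals only if it spans many edges.

**Step 1: a sparse blow-up.** Let $C_0$ be a large absolute constant, and set
$$d:=N^2,\qquad\Lambda:=2Nd,\qquad M:=\Big\lceil\frac{8C_0\Lambda^6}{\kappa^2d}\Big\rceil,\qquad E_0:=\frac{\kappa^2Md}{8}.$$
Then $C_0\le E_0\Lambda^{-6}\le2C_0$.

Replace each vertex by $M$ copies, and join each pair of copies of adjacent vertices independently with probability $d/M$. The $n:=NM$ vertices of the resulting graph are our features. Note that $n/E_0\le2/N$.

Put $k:=\kappa M$ and $r:=2^{(\log k)^{1-\epsilon}}$. Since $k=N^{O(1)}$, we have $\alpha r^2=o(1)$.

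Write $e(S)$ for the number of edges inside $S$. With probability $1-o(1)$, the following hold.

- All degrees are at most $\Lambda$.
- In the Yes case, the set $T$ of the $k$ copies of a fixed clique has $e(T)\ge E_0$.
- Every set $S$ has $e(S)\le2\,\mathbb E[e(S)]+2n$.

The first two are Chernoff bounds, since expected degrees are at most $\Lambda/2$ and $\mathbb E[e(T)]\ge2E_0$. For the third, $\mathbb E[2^{e(S)}]\le\exp(\mathbb E[e(S)])$, so each of the $2^n$ sets fails with probability at most $2^{-2n}$. If the first property fails, or if $e([n])<E_0$, the reduction answers No.

In the No case, averaging shows that every set $U$ of original vertices spans at most $\alpha(|U|^2+\kappa^2)/2$ edges. Given $S$ with $|S|\le rk$, form a random $U$ by including each original vertex independently, with probability equal to the fraction of its copies in $S$. Then $\mathbb E|U|^2\le2r^2\kappa^2$. Moreover, $\mathbb E[e(S)]$ equals $Md$ times the expected number of edges spanned by $U$. Consequently,
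$$e(S)+|S|\le24\alpha r^2E_0+3n=o(E_0)\qquad\text{for all }|S|\le rk.\tag{8}$$

**Step 2: the distribution.** Put $a:=1/\Lambda$, $\rho:=1/\Lambda^2$ and $\pi:=\rho/(1+\rho)$. Let $Z_U(x):=\sum x_ix_j$, summed over the edges inside $U$, and let $Z:=Z_{[n]}$. Define
$$\mu_b(x)\propto\rho^{\sum_ix_i}\,e^{bZ(x)}.$$
Draw a fair bit $y$, then draw $x\sim\mu_{ay}$. Let $\mathcal D$ be the law of $x$.

The joint log-probability of $(y,x)$ is an affine function plus $ayZ(x)$. It is supermodular, since every monomial is supermodular on the Boolean cube. By marginalization, $\mathcal D$ is log-supermodular.

Let $X_i$ be the number of neighbors of $i$ that equal $1$, so $aX_i\le1$. Under $\mu_b$ with $0\le b\le a$, the conditional odds of $x_i=1$ given all other features are $\rho e^{bX_i}$. Hence
$$\pi\le\Pr\big(x_i=1\mid x_{[n]\setminus\{i\}}\big)\le\pi(1+2aX_i)\le3\pi.\tag{9}$$

**Step 3: sets with few edges reveal little.** Order the elements of $S$, and let $X_i'$ count the earlier neighbors of $i$ in $S$ that equal $1$. By (9), under $\mu_a$, the probability of $x_i=1$ given the earlier features in $S$ differs from $\pi$ by at most
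$$2a\pi\,(X_i'+3\pi\Lambda).$$
Also by (9), $\mathbb E[(X_i')^2]\le3\pi\deg_S(i)+9\pi^2\Lambda^2$, where $\deg_S(i)$ is the degree of $i$ inside $S$.

Under $\mu_0$, the features are independent Bernoulli variables of mean $\pi$. Apply the chain rule for relative entropy, together with
$$\mathrm{KL}\big(\mathrm{Ber}(\pi')\,\|\,\mathrm{Ber}(\pi)\big)\le\frac{(\pi'-\pi)^2}{\pi(1-\pi)}.$$
Since $\pi\Lambda^2\le1$, the marginals on $S$ satisfy
$$\mathrm{KL}(\mu_a^S\,\|\,\mu_0^S)\le O(a^2\pi^2)\sum_{i\in S}\big(\deg_S(i)+1\big)=O\Big(\frac{e(S)+|S|}{E_0}\Big).\tag{10}$$

**Step 4: sets with many edges reveal $y$.** Suppose that $e(U)\ge E_0$. Define
$$\nu_b\propto\mu_0\,e^{bZ_U},\qquad\psi(b):=\ln\mathbb E_{\mu_0}[e^{bZ_U}].$$
For $0\le b\le a$, the distribution $\nu_b$ is log-supermodular and satisfies (9). Each product $x_ix_j$ thus has mean in $[\pi^2,9\pi^2]$, and these products are non-negatively correlated by FKG. It follows that
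$$\psi''(b)=\mathrm{Var}_{\nu_b}(Z_U)\ge E_0\pi^2/2.$$

The likelihood-ratio test between $\nu_0=\mu_0$ and $\nu_a$ is a threshold on $Z_U$. The sum of its two error probabilities is
$$\sum_x\min(\nu_0(x),\nu_a(x))\le\sum_x\sqrt{\nu_0(x)\nu_a(x)}=e^{\psi(a/2)-\psi(a)/2}\le e^{-a^2\pi^2E_0/16}.$$
For large $C_0$, this is at most $0.001$.

The density of $\mu_a$ relative to $\nu_a$ is increasing. By FKG, replacing $\nu_a$ by $\mu_a$ can only reduce the error of the test. Hence a threshold on $Z_U$ predicts $y$ with error at most $0.001$.

**Step 5: the sampler.** By (9), changing one feature changes the conditional probabilities of its neighbors by at most $2\pi\Lambda\le\frac12$ in total, and affects no others. By path coupling, single-site resampling therefore draws from $\mu_a(\cdot\mid x_A)$ within total variation distance $\zeta$ in $O(n\log(n/\zeta))$ steps.

The probability $\mu_a(x_A)$ is a product of at most $n$ conditional probabilities, each at least $\pi$. It can thus be estimated by sampling to any inverse-polynomial relative error. Since $\mu_0(x_A)$ is explicit, we obtain the posterior of $y$ given $x_A$. Drawing $y$ and then $x$ simulates the conditional sampler of $\mathcal D$ in polynomial time, with any inverse-polynomial error.

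**Step 6: the model and the decision.** Apply Step 4 with $U=[n]$. By sampling, we find an integer $z_0$ such that $f(x):=\mathbb 1[Z(x)\ge z_0]$ differs from $y$ with probability at most $0.002$. Since $x_ix_j=\mathrm{ReLU}(x_i+x_j-1)$, this is a network with one hidden layer.

In the Yes case, some function of $x_T$ agrees with $f$ with probability at least $0.997$. A union bound over the two samples in the definition of $v_{\rm suff}$ gives $v_{\rm suff}(T)\ge0.994$.

In the No case, let $|S|\le rk$. By (8), (10) and Pinsker's inequality, no function of $x_S$ predicts $y$ with probability above $\frac12+o(1)$. Therefore
$$v_{\rm suff}(S)=\mathbb E|F_S|^2\le\mathbb E\big[\max_j(F_S)_j\big]\le0.502+o(1).$$

Run the supposed explanation algorithm, and estimate the value of its output within $0.01$. Answer Yes exactly when the output has size at most $rk$ and estimated value at least $0.55$. This distinguishes the two cases in randomized polynomial time, a contradiction. ∎

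## I Proof of Theorem 4

**The distribution.** For infinitely many $n$, there is a self-dual binary linear code $\mathcal C$ of length $n$ and distance greater than $n/10$ (MacWilliams et al., 1972). Such a code contains the vectors $\mathbf 0$ and $\mathbf 1$. Its dual distance also exceeds $n/10$, so a uniform codeword is uniform on every set of at most $n/10$ coordinates.

Let $\mathcal D$ output $\mathbf 0$, $\mathbf 1$, or a uniform codeword, each with probability $\frac13$.

To check association, it suffices to consider two nonempty, proper increasing events. Both contain $\mathbf 1$ and exclude $\mathbf 0$. Let $\alpha,\beta$ be their probabilities under a uniform codeword, and put $s:=\alpha+\beta\in[0,2]$. Under $\mathcal D$, their intersection has probability at least
$$\frac{\max(1,s)}3\ge\frac{(2+s)^2}{36}\ge\frac{(1+\alpha)(1+\beta)}9.$$
The last expression is the product of their probabilities, so $\mathcal D$ is associated.

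**The classifier.** Choose a uniform $k$-set $T$ and a uniform function $\varphi:\{0,1\}^T\to\{0,1\}$. Set $f(x):=\varphi(x_T)$ on $\mathcal C$, and $f(x):=0$ elsewhere. Since $\mathcal D$ is supported on $\mathcal C$, we have $v_{\rm suff}(T)=1$.

**The algorithm misses most of $T$.** Consider an ideal experiment in which each new codeword query receives an independent fair bit. The real and ideal experiments can be coupled to agree until two distinct queried codewords coincide on $T$.

In the ideal experiment, the queries and the output $S$ are independent of $T$. Distinct codewords agree on at most $0.9n$ positions. The experiments therefore diverge with probability at most
$$(1.05^k)^2\cdot0.9^k\le0.993^k.$$
Also, in the ideal experiment, the probability that $|S|\le n/20$ and $|S\cap T|\ge k/2$ is at most $2^k20^{-k/2}=5^{-k/2}$.

**Such an output is not sufficient.** By Hoeffding's inequality and a union bound over the $3^k$ subcubes of $\{0,1\}^T$, the following holds with probability tending to $1$ as $k$ grows: the mean of $\varphi$ lies in $[0.49,0.51]$ on every subcube of dimension at least $k/2$.

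Suppose that this holds, that $|S|\le n/20$, and that $|S\cap T|<k/2$. A uniform codeword is uniform on $S\cup T$, since $|S\cup T|\le n/10$. In that component of the mixture, the variance of $f$ given $x_S$ is therefore at least $0.49\cdot0.51$. Conditioning additionally on the component cannot increase the expected variance, so
$$1-v_{\rm suff}(S)=2\,\mathbb E[\mathrm{Var}(f\mid x_S)]\ge\tfrac23\cdot0.49\cdot0.51>0.15.$$

For large $k$, the algorithm thus succeeds with probability less than $0.1$ on average over $(T,\varphi)$. The same bound holds for some fixed classifier in this family. ∎
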